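\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathbf{e}}
\newcommand{\proj}{\mathbf{A}}
\newcommand{\filter}{\mathbf{K}}
\newcommand{\weights}{\mathbf{W}}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}

\title{The Deep Risk Estimator from One Convex Combination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the deep risk estimator of Maier, Hasan, Conrad, and P\'erez Toro, which bounds the mean squared error of a network of learned and known layers by a weighted sum of layer risks. The original proof propagates squared errors through the network and verifies the resulting coefficients by induction. We observe that the powers of two in these coefficients have reciprocals that add up to one. The theorem, with its exact constants, is then a single application of Jensen's inequality to a telescoping sum. The same argument works for any weights that add up to one, and known layers need no weight. Hence the powers of two may be replaced by the number of learned layers, and in the computed tomography example they disappear.
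\end{abstract}

\section{Introduction}

In many imaging and signal processing tasks, some steps of the map from measurements to results are given by physics and only the others have to be fitted to data. \emph{Known operator learning} keeps the former as fixed layers of a network and trains the latter \citep{Maier2019}. A basic question about such a network is how the errors of the trained layers combine at the output.

\citet{Maier2026} answer this question for the mean squared error with their \emph{deep risk estimator}. Their proof sets up a recursion for the error after each layer and squares it with $(a+b)^2 \leq 2a^2 + 2b^2$. An induction then tracks a doubly indexed family of coefficients, with separate calculations for the first, the intermediate, and the last layer. The resulting constants contain powers of two that grow with the depth, even if the added layers are known exactly.

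In this paper, we obtain the same constants without the recursion. The key is the identity
\begin{equation}
\frac12 + \frac14 + \dots + \frac{1}{2^{L-1}} + \frac{1}{2^{L-1}} = 1 ,
\label{eq:dyadic}
\end{equation}
whose $L$ terms are the reciprocals of those powers of two. Exchanging true layers for network layers one at a time splits the output error into $L$ differences. By Eq.~\eqref{eq:dyadic}, their sum can be written as a convex combination, and convexity of the squared norm gives the theorem.

\paragraph{Contributions.}
The first item below is the purpose of the paper. The other two are by-products, and the proof does not depend on them.
\begin{enumerate}
\item We prove Theorem~1 of \citet{Maier2026}, with unchanged hypotheses and constants, using only the Lipschitz property and convexity of the squared norm (Appendix~\ref{app:proof}).
\item We show that the weights in Eq.~\eqref{eq:dyadic} can be chosen freely, and we determine which coefficients are valid in a bound of this form.
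\item We remove the factors $8$ and $2$ from the bounds for the two computed tomography (CT) networks of that paper.
\end{enumerate}

\section{Related Work}

The theorem and its setting are due to \citet{Maier2026}, whose proof is the only earlier one we know. The form of the layer risk comes from \citet{barron1994approximation}. The closest precursor is Theorem~4 of \citet{Maier2019}, which bounds the unsquared output error by a sum of layer errors times Lipschitz constants of the subsequent true layers. Uniform bounds of a similar kind appear in \citet[Section~3.3]{KangGong2020} and \citet[Lemma~7]{Li2026}.

Both of our tools are classical. In the numerical analysis of differential equations, transporting local errors along the exact flow and adding them up is known as Lady Windermere's fan \citep[Sections~I.7 and~II.3]{Hairer1993}. In cryptography, the same device is called a hybrid argument. For neural networks, layer-by-layer telescoping is used, for example, by \citet{BarronKlusowski2018} in a mean square estimate and by \citet[Appendix~A.7]{Kim2026} in a stability estimate. Bounding the square of a sum by convexity is the weighted Cauchy--Schwarz inequality. What we add is the observation that the constants of the deep risk estimator are exactly an instance of that inequality.

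\section{Known Operator Networks}
\label{sec:setup}

We use the setting of \citet{Maier2026}. Let $\mathcal{D}_0, \dots, \mathcal{D}_L$ be compact subsets of Euclidean spaces. For $1 \leq l \leq L$, let $u_l : \mathcal{D}_{l-1} \to \mathcal{D}_l$ be the true layer and $\hat{u}_l$ its counterpart in the network. Put
\begin{equation}
f_l = u_l \circ \dots \circ u_1 , \qquad
\hat{f}_l = \hat{u}_l \circ \dots \circ \hat{u}_1 , \qquad
\eu_l = u_l - \hat{u}_l .
\end{equation}
Empty compositions are the identity and empty products equal one. The target is $f_L$ and the network is $\hat{f}_L$. The layers with index in a set $\mathcal{L} \subseteq \{1, \dots, L\}$ are \emph{learned}. The others are \emph{known operators}, which means $\hat{u}_l = u_l$. For a random input $\X$ in $\mathcal{D}_0$, we write $\X_l = \hat{f}_{l-1}(\X)$ for the input that reaches layer $l$ of the network.

\begin{assumption}[Lipschitz layers and compatible domains]
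\label{ass:lip}
For every $l$, the map $u_l$ is $\ell_l$-Lipschitz on $\mathcal{D}_{l-1}$, where $\ell_l \geq 0$, and $\hat{u}_l$ is a Lipschitz map from $\mathcal{D}_{l-1}$ into $\mathcal{D}_l$.
\end{assumption}

\begin{assumption}[Barron-type layer risk]
\label{ass:barron}
After training on $N$ samples, every layer $l \in \mathcal{L}$ obeys
\begin{equation}
\E \, \norm{\eu_l(\X_l)}^2 \;\leq\; \frac{C_l^2}{n_l} + \kappa_l \, \frac{p_l \log N}{N} ,
\label{eq:layer-risk}
\end{equation}
with complexity $C_l \geq 0$, width $n_l \geq 1$, parameter count $p_l \geq 1$, and a constant $\kappa_l > 0$.
\end{assumption}

\paragraph{Notational note.}
\citet{Maier2026} specify $\X_l = \hat{f}_{l-1}(\X)$ in their Appendix~A. We state this choice up front because the theorem depends on it. For example, on $[0,1]$ take $L = 2$, $u_1 = u_2 = 0$, $\ell_2 = 0$, $\hat{u}_1 = 1$, and $\hat{u}_2(z) = z$. The network risk is $1$, whereas the bound~\eqref{eq:risk} below would be $0$ if $\eu_2$ were evaluated at $f_1(\X)$.

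\section{The Deep Risk Estimator as a Convexity Inequality}
\label{sec:theory}

We now pass from the layer risks to the risk of the network. The true layers that follow layer $l$ stretch distances by at most the factor
\begin{equation}
\Lambda_l = \prod_{j=l+1}^{L} \ell_j .
\end{equation}

\begin{theorem}[Deep Risk Estimator; \citealp{Maier2026}]
\label{thm:main}
Let $A_1 = 2^{L-1} \Lambda_1^2$, and let $A_l = 2^{L-l+1} \Lambda_l^2$ for $2 \leq l \leq L$. Under Assumption~\ref{ass:lip}, for any distribution of $\X$ on $\mathcal{D}_0$,
\begin{equation}
\E \, \norm{f_L(\X) - \hat{f}_L(\X)}^2 \;\leq\; \sum_{l=1}^{L} A_l \, \E \, \norm{\eu_l(\X_l)}^2 .
\label{eq:risk}
\end{equation}
When Assumption~\ref{ass:barron} holds as well,
\begin{equation}
\E \, \norm{f_L(\X) - \hat{f}_L(\X)}^2 \;\leq\; \sum_{l \in \mathcal{L}} A_l \left( \frac{C_l^2}{n_l} + \kappa_l \, \frac{p_l \log N}{N} \right) .
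\label{eq:risk-barron}
\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. Exchanging layer $l$ moves the output by at most $\Lambda_l \norm{\eu_l(\X_l)}$. If this move receives weight $w_l$ in a convex combination, its layer risk enters the bound with coefficient $\Lambda_l^2 / w_l$. For the weights of Eq.~\eqref{eq:dyadic}, that coefficient is $A_l$.

Exchanging a known layer does not move the output, so all the weight can go to the learned layers.

\begin{corollary}[Free choice of weights]
\label{cor:weights}
Under Assumption~\ref{ass:lip}, any positive numbers $(w_l)_{l \in \mathcal{L}}$ with sum one give
\begin{equation}
\E \, \norm{f_L(\X) - \hat{f}_L(\X)}^2 \;\leq\; \sum_{l \in \mathcal{L}} \frac{\Lambda_l^2}{w_l} \, \E \, \norm{\eu_l(\X_l)}^2 .
\end{equation}
In particular, Theorem~\ref{thm:main} remains true with $|\mathcal{L}| \, \Lambda_l^2$ in place of every $A_l$.
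\end{corollary}

No other argument can give better coefficients from the Lipschitz constants alone.

\begin{proposition}[Valid amplification factors]
\label{prop:sharp}
Fix $\ell_1, \dots, \ell_L > 0$, a nonempty set $\mathcal{L}$, and positive numbers $(B_l)_{l \in \mathcal{L}}$. The bound
\begin{equation}
\E \, \norm{f_L(\X) - \hat{f}_L(\X)}^2 \;\leq\; \sum_{l \in \mathcal{L}} B_l \, \E \, \norm{\eu_l(\X_l)}^2
\label{eq:general}
\end{equation}
holds for all domains, layers, and input distributions that satisfy Assumption~\ref{ass:lip} with these $\ell_l$ and $\mathcal{L}$ if and only if $\sum_{l \in \mathcal{L}} \Lambda_l^2 / B_l \leq 1$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:weights}. For $B_l = A_l$, the sum in Proposition~\ref{prop:sharp} consists of those terms of Eq.~\eqref{eq:dyadic} that belong to learned layers. If all layers are learned, no $A_l$ can therefore be lowered without raising another. If at least one layer is known, all of them can be lowered together.

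\section{Computed Tomography Application}
\label{sec:ct}

\citet{Maier2026} compare two networks that reconstruct an $H \times H$ image from projection data $\x$. The operator-aware (KO) network is the four-layer map $\mathrm{ReLU}(\proj^\top \filter \weights \x)$, with a learned diagonal matrix $\weights$, a known filter $\filter$, and a known backprojection $\proj^\top$. The fully connected (FC) network is the two-layer map $\mathrm{ReLU}(\mathbf{M} \x)$ with a learned dense matrix $\mathbf{M}$. Their parameter counts satisfy $p_{\mathrm{FC}} = H^2 p_{\mathrm{KO}}$.

Since $\mathrm{ReLU}$ is $1$-Lipschitz, Theorem~\ref{thm:main} gives the amplification factors $8 \norm{\filter}^2 \norm{\proj^\top}^2$ and $2$. Each network has only one learned layer, so Corollary~\ref{cor:weights} applies with $w_1 = 1$ and lowers these factors to $\norm{\filter}^2 \norm{\proj^\top}^2$ and $1$. If the two learned layers share the same $\kappa$, the FC-to-KO ratio of the coefficients of $\log N / N$ becomes
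\begin{equation}
\frac{H^2}{\norm{\filter}^2 \, \norm{\proj^\top}^2} ,
\label{eq:ct}
\end{equation}
which is four times the value obtained from the original constants. The empirical calibration in that paper is unaffected, since the fitted parameters absorb these factors.

\section{Discussion}

The original proof and ours use the Lipschitz property for the same purpose. They differ in where the errors of different layers are combined. The original proof combines them after every layer, so it needs $L-1$ squared triangle inequalities and an induction to record their effect on all earlier terms. We combine them once, in the output space. The recursion, the doubly indexed coefficients, and the three cases of the inductive step are thereby replaced by Eq.~\eqref{eq:dyadic}. That identity also explains the exceptional formula for $A_1$: the last term of the geometric sum has to be repeated to reach one. One could instead first prove an unsquared bound in the style of \citet{Maier2019} and then apply Cauchy--Schwarz with our weights. Applying convexity directly to the vectors makes that intermediate bound unnecessary.

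Two limitations remain. First, Assumption~\ref{ass:barron} is a hypothesis here, as it is in the original theorem, and we do not show that a given training procedure satisfies it. Second, Proposition~\ref{prop:sharp} concerns the worst case over all networks. In particular, Eq.~\eqref{eq:ct} compares two upper bounds and is not a lower bound on the data that the dense network needs.

\section{Conclusion}

The deep risk estimator is Jensen's inequality for a telescoping sum with dyadic weights. This reading proves the theorem in a few lines and accounts for its constants. It also shows that known layers need to enter the amplification factors only through their Lipschitz constants.

\section*{Broader Impact}

This work is mathematical and uses no data. A shorter proof makes the bound easier to check and to adapt, but it offers no evidence about the clinical reliability of a reconstruction method.

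\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\paragraph{Exchanging one layer.}
For $0 \leq l \leq L$, let $\y_l = (u_L \circ \dots \circ u_{l+1})(\hat{f}_l(\X))$, so that $\y_0 = f_L(\X)$ and $\y_L = \hat{f}_L(\X)$. The points $\y_{l-1}$ and $\y_l$ are the images of $u_l(\X_l) \in \mathcal{D}_l$ and $\hat{u}_l(\X_l) \in \mathcal{D}_l$ under the same $\Lambda_l$-Lipschitz map $u_L \circ \dots \circ u_{l+1}$. Hence
\begin{equation}
\norm{\y_{l-1} - \y_l} \;\leq\; \Lambda_l \, \norm{\eu_l(\X_l)} .
\label{eq:swap}
\end{equation}

\paragraph{Convexity.}
Put $w_1 = 2^{-(L-1)}$ and $w_l = 2^{-(L-l+1)}$ for $2 \leq l \leq L$. Then $A_l = \Lambda_l^2 / w_l$ and $\sum_l w_l = 2^{1-L} + (1 - 2^{1-L}) = 1$. Convexity of $\norm{\cdot}^2$ and Eq.~\eqref{eq:swap} give
\begin{equation}
\norm{\y_0 - \y_L}^2
= \Bigl\lVert \sum_{l} w_l \, \frac{\y_{l-1} - \y_l}{w_l} \Bigr\rVert_2^2
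\;\leq\; \sum_{l} \frac{\norm{\y_{l-1} - \y_l}^2}{w_l}
\;\leq\; \sum_{l} \frac{\Lambda_l^2}{w_l} \, \norm{\eu_l(\X_l)}^2 .
\label{eq:jensen}
\end{equation}
All terms are continuous functions of $\X$ on a compact set, and taking expectations yields Eq.~\eqref{eq:risk}. Inserting $\eu_l = \mathbf{0}$ for $l \notin \mathcal{L}$ and Eq.~\eqref{eq:layer-risk} for $l \in \mathcal{L}$ yields Eq.~\eqref{eq:risk-barron}. \qed

\section{Proofs of Corollary~\ref{cor:weights} and Proposition~\ref{prop:sharp}}
\label{app:weights}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
By Eq.~\eqref{eq:swap}, $\y_{l-1} = \y_l$ for $l \notin \mathcal{L}$. Thus Eq.~\eqref{eq:jensen} holds with the given weights and with all sums restricted to $\mathcal{L}$, and we take expectations. The last claim is the case $w_l = 1 / |\mathcal{L}|$. If $\mathcal{L}$ is empty, it holds because $\hat{f}_L = f_L$.
\end{proof}

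\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $S = \sum_{l \in \mathcal{L}} \Lambda_l^2 / B_l > 0$. If $S \leq 1$, Corollary~\ref{cor:weights} with $w_l = \Lambda_l^2 / (S B_l)$ gives the coefficients $S B_l \leq B_l$, which proves Eq.~\eqref{eq:general}.

For the converse, put $t_l = \Lambda_l / B_l$ for $l \in \mathcal{L}$ and $t_l = 0$ otherwise. Let $\mathcal{D}_l = [0, R_l]$, where $R_0 = 1$ and $R_l = \ell_l R_{l-1} + t_l$. The scalar layers
\[
u_l(z) = \ell_l z , \qquad \hat{u}_l(z) = \ell_l z + t_l
\]
satisfy Assumption~\ref{ass:lip} and agree for $l \notin \mathcal{L}$. At every input, $|\eu_l| = t_l$ and $\hat{f}_L - f_L = \sum_l \Lambda_l t_l = S$. Eq.~\eqref{eq:general} therefore reads $S^2 \leq \sum_{l \in \mathcal{L}} B_l t_l^2 = S$, so $S \leq 1$.
\end{proof}

\end{document}
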